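# BAIRE CLASSES OF GRADIENT CONTROLS: m + 1 LIMIT PASSAGES SUFFICE, AND m DO NOT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The controls of the classical deposit problem are gradients of Lipschitz functions of $m\ge2$ variables. We ask how many bounded, everywhere pointwise limit passages are needed to obtain them from continuous gradient fields. On a compact Lipschitz domain, every Lipschitz gradient has a representative which arises after $m+1$ passages. On the cube, there is a deposit problem in which no optimal control arises after $m$ passages, and none is of first Baire class. Moreover, every bounded field of Baire class $l\ge2$ which annihilates the divergence-free Radon measures arises after $l+m-1$ passages. The approximating fields are not required to satisfy the control restriction.

**Keywords:** multidimensional control problems, Baire classes, gradient fields, saddle-point conditions.

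**Mathematics Subject Classification:** Primary: 26A21; Secondary: 26B05, 46E15, 49K20, 49N15.

## 1 Introduction

**a) The primal and the dual problem.** Let $m\ge2$, let $\Omega\subset\mathbb R^m$ be the closure of a bounded, connected, strongly Lipschitz domain, and fix $t_0\in\partial\Omega$. Klötzler's deposit problem $(P)_K$ [8] is
$$J(x)=-\int_\Omega x\cdot d\alpha\to\text{Min!}$$
It is posed for Lipschitz maps $x:\Omega\to\mathbb R^n$ with $x(t_0)=0$ and controls $u$ satisfying
$$\nabla x=u\ \text{ a.e.},\qquad u(t)\in U(t)=\{z\in\mathbb R^{nm}: z\cdot v\le r(t,v)\ \ \forall v\}\quad\forall t\in\Omega .$$
We use the assumptions of Wagner [17, Theorem 1.2]:

**(V)** $\alpha$ is an $\mathbb R^n$-valued Radon measure with $\alpha(\Omega)=0$. The function $r(t,\cdot)$ is convex and positively homogeneous, $\gamma_1|v|\le r(t,v)\le\gamma_2|v|$ with $\gamma_1>0$, and $|r(t,v)-r(t',v)|\le \gamma_3|t-t'||v|$.

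Let $\mathcal B^k$ denote the bounded functions or fields of $k$-th Baire class. A *flow* is an $\mathbb R^{nm}$-valued Radon measure $\nu$ with $\int\nabla\zeta\cdot d\nu=\int\zeta\cdot d\alpha$ for all $\zeta\in C^1(\Omega;\mathbb R^n)$. The dual problem $(D)_K$ is to maximize over all flows
$$G(\nu)=\inf\Big\{-\int u\cdot d\nu\ :\ u\in\mathcal B^1,\ u(t)\in U(t)\ \forall t\Big\}.$$
Under (V), $(P)_K$ has a minimizer and $\min(P)_K=\sup(D)_K$ [17, Theorems 2.5 and 3.4].

**b) The question and the main results.** Flows may be singular, so the values of a control on null sets matter. For this reason [17] classifies the controls by Baire class. That classification ignores the state equation, since the approximating fields need not be gradients. If they are gradients, the identity $\int u\cdot d\nu=\int x\cdot d\alpha$ survives every bounded limit passage. This suggests the following classes.

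**Definition 1.1.** Let $\mathcal G^0=\{\nabla\zeta:\zeta\in C^1(\Omega)\}$. Let $\mathcal G^{k+1}$ consist of the limits of uniformly bounded, everywhere convergent sequences in $\mathcal G^k$. A matrix field belongs to $\mathcal G^k$ if its rows do. A bounded Borel field $u:\Omega\to\mathbb R^m$ is *conservative* if $\int u\cdot d\nu=0$ for every Radon measure $\nu$ which annihilates $\mathcal G^0$.

By induction, each $u\in\mathcal G^k$ is conservative, lies in $\mathcal B^k$, and agrees a.e. with the gradient of a Lipschitz function.

Which class is needed to represent an optimal control? In one variable $\mathcal G^k=\mathcal B^k$, and by Vitali's theorem the second class suffices. In $m$ variables, the answer is $m+1$.

**Theorem 1.2** ($m+1$ passages suffice).

1) *For every Lipschitz map $x:\Omega\to\mathbb R^n$ there is $u\in\mathcal G^{m+1}\cap\mathcal B^2$ with $u=\nabla x$ a.e. If (V) holds and $\nabla x(t)\in U(t)$ a.e., then $u$ can be chosen with $u(t)\in U(t)$ for all $t$.*

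2) *Every conservative field in $\mathcal B^l$, $l\ge2$, belongs to $\mathcal G^{l+m-1}$.*

**Theorem 1.3** ($m$ passages do not suffice). *Let $\Omega=[0,1]^m$, $n=1$ and $r(t,v)=\sum_j|v_j|$. There is a measure $\alpha$ satisfying (V) such that, for every minimizer $x$ of $(P)_K$, the derivative $\partial_mx$ agrees a.e. neither with the last component of a field in $\mathcal G^m$ nor with a function of first Baire class.*

*Consequently, every $\Omega$ carries a Lipschitz function whose gradient has no representative in $\mathcal G^m$.*

Thus the index in Theorem 1.2, 2) is sharp for $l=2$. We do not prove sharpness for $l>2$.

The saddle-point results [17, Theorems 1.3 and 3.5] concern minimizers with gradient of first Baire class. Theorem 1.3 shows that there may be none. Theorem 1.2 provides a substitute.

**Corollary 1.4** (Saddle-point conditions). *Assume (V). Let $x^*$ be a minimizer of $(P)_K$ and $u^*$ its control from Theorem 1.2. Then $J(x^*)=-\int u^*\cdot d\nu$ for every flow $\nu$. A flow $\nu$ solves $(D)_K$ if and only if*
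$$\int(u^*-u)\cdot d\nu\ge0\qquad\text{for all }u\in\mathcal B^1\text{ with }u(t)\in U(t)\ \forall t .$$

For a Banach space $X$, put $X_0^{**}=X$, and let $X^{**}_{k+1}$ consist of the weak* limits of sequences in $X_k^{**}$. Let $X^{**}_{\mathcal B_2}$ consist of the elements of $X^{**}$ which, on the weak* compact dual ball, are of second Baire class and satisfy the barycentric formula (see [3]).

**Corollary 1.5** (Baire classes of the bidual). *For $X=C^1(\Omega)$ we have $X^{**}_{\mathcal B_2}\subset X^{**}_{m+1}$ and $X^{**}_{\mathcal B_2}\not\subset X^{**}_{m}$.*

**c) Related work.** At the first level, the two kinds of Baire classes of a bidual agree, by an argument of Odell and Rosenthal [11]. Talagrand [16] constructed a space in which an element of $X^{**}_{\mathcal B_2}$ lies in no class $X_k^{**}$. For $L_1$-preduals, one additional passage suffices [9] and may be necessary [15]. Corollary 1.5 exhibits every finite loss $m-1$, and does so in a classical space. The Baire order studied in [12] is a different index, namely the level at which the classes $X_k^{**}$ stabilize.

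For one fixed measure, tangential derivatives of Lipschitz functions and their $C^1$ approximations are treated in [2, 5]. Definition 1.1 requires convergence at every point.

Several of our tools adapt known ideas. Lemma 2.3 produces functions akin to the width functions of Alberti, Csörnyei and Preiss [1]. Its passage from compact to Borel sets parallels an unpublished theorem of Máthé reported in [10]; we give a full proof. The averaging in Section 2 is in the spirit of Milutin's lemma. The weights in Lemma 2.2 are modelled on the "big match" of Blackwell and Ferguson [4], and the repeated attempts in Section 3 on Doob's upcrossing argument. Section 4 uses laminates and Riesz products.

The paper is organized as follows. Section 2 contains three auxiliary results. Sections 3 and 4 prove Theorems 1.2 and 1.3, and Section 5 proves the corollaries.

**d) Notations and cited results.** For functions on $\Omega$, $\|\cdot\|$ is the (essential) supremum norm. Open subsets of $\Omega$ are relatively open. Convergence *modulo* a subspace means convergence in the quotient space.

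A partition of unity and one-sided mollifiers give linear smoothing operators $S_\delta$ from the Lipschitz functions into $C^1(\Omega)$ with $\|S_\delta y-y\|\le C\delta\|\nabla y\|$ and
$$\nabla S_\delta y(t)=\int\nabla y\,d\kappa_{\delta,t}+O(\delta\|\nabla y\|).\tag{1}$$
Here $\kappa_{\delta,t}$ is a probability measure on $\Omega\cap B(t,C\delta)$ with density at most $C\delta^{-m}$.

We use four further results.

- *Baire* [7]: a function of first class from a nonempty Polish space to $\mathbb R^D$ has a point of continuity.
- *Choquet* [7]: let $\kappa$ be a finite, monotone set function on a compact metric space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $\kappa(E)=\sup\{\kappa(K):K\subset E\text{ compact}\}$ for Borel sets $E$.
- *Steiner point* [14]: there is a selection $\operatorname{St}(C)\in C$, defined on the nonempty compact convex subsets of $\mathbb R^D$, which is continuous in the Hausdorff metric.
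- *Saint Raymond* [13]: if $q$ is a continuous surjection between compact metric spaces and $f\circ q\in\mathcal B^2$, then $f\in\mathcal B^2$.

## 2 Three auxiliary results

**a) Processes.** For $k\ge1$ choose a finite smooth partition of unity $(\phi_{k,i})_i$ on $\Omega$ whose supports have diameter at most $2^{-k}$. Let $\Sigma$ be the compact space of all sequences $\sigma=(\sigma_k)$ for which the sets $\operatorname{supp}\phi_{k,\sigma_k}$ have a common point. This point, $\pi\sigma$, depends continuously on $\sigma$.

Let $[\sigma]_k$ be the cylinder of sequences sharing the first $k$ entries with $\sigma$. For $Q=[\sigma]_k$ write $|Q|=k$, $Q^-=[\sigma]_{k-1}$ and $\phi_Q=\prod_{l\le k}\phi_{l,\sigma_l}$. The formula $P_t(Q)=\phi_Q(t)$ defines a probability measure on $\pi^{-1}(t)$. Put $\mathbf Ew(t)=\int w\,dP_t$. Fix positive numbers $\omega_k$ with
$$\omega_0=1,\qquad\omega_k\le\omega_{k-1}/2,\qquad \omega_k\sum_{|Q|=k}\|\nabla\phi_Q\|\le2^{-k}.$$

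A *process* $F$ assigns to each cylinder $Q$ a function $F_Q\in C^1(\Omega)$. We write $F_k(\sigma)=F_{[\sigma]_k}$ and call $k$ the time. The *value* of $F$ is
$$\dot F_k(\sigma)=\big(\nabla F_k(\sigma)\big)(\pi\sigma).$$
We require that
$$\|F\|:=\max\Big\{\sup_{k,\sigma}|\dot F_k(\sigma)|,\ \sup_{|Q|\ge1}\|F_Q-F_{Q^-}\|/\omega_{|Q|}\Big\}<\infty .$$
Stopping times refer to the filtration by cylinders.

Put $Y_k=\sum_{|Q|=k}\phi_QF_Q$. Since $\phi_Q$ is the sum of the $\phi_{Q'}$ over the children $Q'$ of $Q$, we have
$$\nabla Y_k=\sum_{|Q|=k}\phi_Q\nabla F_Q+e_k=\mathbf E\dot F_k+e_k,\qquad e_k=\sum_{1\le|Q|\le k}(F_Q-F_{Q^-})\nabla\phi_Q .\tag{2}$$
The terms with $|Q|=l$ contribute at most $2^{-l}\|F\|$, so $e_k$ converges uniformly to a field $e(F)$. A bounded Borel map $w:\Sigma\to\mathbb R^m$ is a *terminal value of class $d$* for $F$ if $\mathbf Ew+e(F)\in\mathcal G^d$.

**Lemma 2.1.** *Let $F^N$ be processes with bounded norms such that $F^N_k=F_k$ for $k\le N$. Let $w^N$ be uniformly bounded terminal values of class $d$ for $F^N$ which converge everywhere to $w$. Then $w$ is a terminal value of class $d+1$ for $F$.*

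*In particular, if $\dot F_k$ converges everywhere, its limit is a terminal value of class $1$.*

**Proof.** We have $e(F^N)\to e(F)$ uniformly and $\mathbf Ew^N\to\mathbf Ew$ boundedly and pointwise. For the last assertion, stop $F$ at time $N$ and use (2). ∎

**b) Averaging rules.** A *rule* assigns to each sequence $g=(g_i)_{i\ge1}$ in $\mathbb R^D$ weights $\lambda_i\in[0,1]$. The weight $\lambda_i$ depends only on $g_1,\dots,g_{i-1}$, and the partial sums $\Lambda_i$ never jump over an integer.

The $j$-th *block* is $\{i:j-1\le\Lambda_{i-1}<j\}$. Its indices are at least $j$, and its total weight is at most $1$. If $\Lambda_i\to\infty$, all blocks are finite and have weight $1$. The *outputs* $g_j'$ are then the weighted means of $g$ over the blocks. Applying a second rule to the outputs and multiplying the weights gives the *composition* of two rules.

A rule *pins $g$ at $a$ within $\varepsilon$* if $\Lambda_i\to\infty$ and $\limsup_j|g'_j-a|<\varepsilon$.

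**Lemma 2.2.** *There is a countable set $\mathcal R$ of rules with the following property. For bounded $g$, let $\operatorname{Pin}(g)$ be the set of all $a$ at which, for every $\varepsilon>0$, some rule of $\mathcal R$ pins $g$ within $\varepsilon$. Then $\operatorname{Pin}(g)\neq\emptyset$. If $\operatorname{Pin}(g)\subset a+Z$ for a subspace $Z$, the Cesàro means of $g$ converge to $a$ modulo $Z$.*

**Proof.** Let $\mathcal R$ consist of the finite compositions of the following rules.

The first rule uses equal weights on consecutive blocks of lengths $1,2,4,\dots$. If $\ell$ is a linear functional and the Cesàro means of $\ell g_i$ converge, then $\ell g_j'$ has the same limit.

The other rules depend on a rational functional $\ell$, a rational number $\gamma$ and $M\in\mathbb N$. Put
$$s_i=\sum_{l\le i}(\ell g_l-\gamma),\qquad w_i=e^{-|s_{i-1}|/M},\qquad\lambda_i=\min\{w_i/M^2,\ \lfloor\Lambda_{i-1}\rfloor+1-\Lambda_{i-1}\}.$$
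Suppose that $|\ell g_i-\gamma|\le K\le M$, and that $\gamma$ lies strictly between the lower and the upper limit of the Cesàro means of $\ell g_i$. Then $s_i$ changes sign infinitely often. Hence $\sum w_i=\infty$ and $\Lambda_i\to\infty$. The function $\Psi(s)=\int_0^se^{-|r|/M}dr$ satisfies $|\Psi|\le M$ and
$$|\Psi(s_i)-\Psi(s_{i-1})-w_i(\ell g_i-\gamma)|\le2w_iK^2/M .$$
Sum this over a block, treating its last index separately. We obtain $|\ell g_j'-\gamma|\le(2+2K^2+K)/M$.

Now let $\ell$ be any functional, $\gamma$ a cluster point of the Cesàro means of $\ell g_i$, and $\varepsilon>0$. After approximating $\ell$ by a rational functional, one of the above rules gives $|\ell g_j'-\gamma|<\varepsilon$ for large $j$. Apply the same argument to the outputs, successively for each coordinate functional. Later outputs are convex combinations of earlier ones with indices tending to infinity, so the estimates already obtained persist. The final outputs therefore stay eventually in a set of diameter $O(\varepsilon)$.

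Letting $\varepsilon\to0$ along a subsequence, we find $a\in\operatorname{Pin}(g)$ with $\ell a=\gamma$. Both assertions follow. ∎

**c) An approximation lemma.** The next lemma is needed only for Theorem 1.2, 2).

**Lemma 2.3.** *Let $u$ be conservative and $L=\sup|u|$. There is a Lipschitz function $x$ with $\nabla x=u$ a.e. and the following property. For all $c\in\mathbb R^m$ and $\rho,\varepsilon>0$ there are a Lipschitz function $y$ and an open set $O\supset E:=\{|u-c|\le\rho\}$ such that*
$$\|\nabla y\|\le L+\varepsilon,\qquad\|y-x\|\le\varepsilon,\qquad|\nabla y-c|\le\rho+\varepsilon\ \text{ a.e. on }O.\tag{3}$$

**Proof.** The field $u$ defines an element of the bidual of $\mathcal G^0\subset C(\Omega;\mathbb R^m)$. By Goldstine's theorem there is a net $\zeta_\iota\in C^1(\Omega)$ with $\zeta_\iota(t_0)=0$, $\|\nabla\zeta_\iota\|\le L$ and $\int\nabla\zeta_\iota\cdot d\nu\to\int u\cdot d\nu$ for all Radon measures $\nu$. A subnet converges uniformly to a function $x$, and $\nabla x=u$ a.e.

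Fix $c$ and $\rho$. For $A\subset\Omega$, let $\kappa(A)$ be the infimum of those $\varepsilon>0$ for which (3) holds with some $y$ and some open $O\supset A$. Then $\kappa$ is finite, monotone and continuous along decreasing sequences of compact sets. By Choquet's theorem, the following two steps give $\kappa(E)=0$.

**Step 1. $\kappa(K)=0$ for compact $K\subset E$.** Consider the convex set of restrictions $\nabla\zeta|_K$, where $\zeta\in C^1(\Omega)$, $\|\nabla\zeta\|\le L$ and $\|\zeta-x\|\le\varepsilon$. Suppose it misses the open ball of radius $\rho+\varepsilon$ about $c$ in $C(K;\mathbb R^m)$. Then some measure $\nu$ on $K$ of norm $1$ satisfies $\int(\nabla\zeta-c)\cdot d\nu\ge\rho+\varepsilon$ for all these $\zeta$. Passing to the limit along the subnet contradicts $|u-c|\le\rho$ on $K$.

**Step 2. $\kappa$ is continuous along increasing sequences $A_j$.** Let $\varepsilon>\sup_j\kappa(A_j)$, and choose $y_j$ and $O_j\supset A_j$ satisfying (3). After passing to a subsequence, $\|y_j-y\|\le\omega_j$ for some $y$. Fix $\theta\in(0,1)$ and put $a_j=\theta2^{-j}$.

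Along each $\sigma$ we start from $F_0=y$ and run *threads* $j=1,2,\dots$ as follows.

- Thread $j$ opens its first *attempt* at time $j$. Each of its attempts has weight $a_j$.
- An attempt opened at time $k$ adds $a_j(y_k-y)$ to $F$.
- This attempt is closed at the first time $l>k$ with $\pi([\sigma]_l)\subset O_k$. The thread then opens its next attempt.
- Let $T$ be the first time at which the closed attempts have total weight at least $1-\theta$. From time $T$ on, no attempt is opened.

The opened attempts have total weight at most $1$. Thus $F_Q$ is a convex combination of $y$ and the $y_k$, and $\|F_Q-F_{Q^-}\|\le\theta\omega_{|Q|}$. The functions $Y_k=\sum_{|Q|=k}\phi_QF_Q$ converge uniformly to some $Y$. The first equality in (2) holds a.e., with $\|e_k\|\le\theta$. Hence $\|Y-x\|\le\varepsilon$ and $\|\nabla Y\|\le L+\varepsilon+\theta$.

If $\pi\sigma\in A_j$, then $\pi\sigma\in O_k$ for all $k\ge j$. Every attempt of thread $j$ is then closed, which forces $T(\sigma)<\infty$. So the open set $O=\Omega\setminus\pi\{T=\infty\}$ contains $\bigcup A_j$.

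For $t\in O$, the time $T$ is bounded on the compact set $\pi^{-1}(t)$. Therefore, a.e. on $O$,
$$\limsup_k|\nabla Y_k-c|\le\rho+\varepsilon+\theta(L+\varepsilon+|c|)+\theta .$$
The same bound holds for $|\nabla Y-c|$, by weak* convergence. Letting $\theta\to0$ gives $\kappa(\bigcup A_j)\le\varepsilon$. ∎

## 3 Sufficiency of m + 1 limit passages

To each $\sigma$ we attach a space of directions in which the value of a process can be changed at arbitrarily late times. Each limit passage will deal with one more dimension of this space.

**a) Reachable directions.** For a Lipschitz function $y$, choose alternately integers $1\le k_1<k_2<\dots$ and smoothings $y_i=S_{\delta_i}y$, with $\delta_i\to0$, such that

- $\|y_i-y\|\le\omega_{k_i}$;
- $\nabla y_i\circ\pi$ oscillates by at most $1/i$ on each cylinder of length $k_{i+1}$.

Put
$$\bar y_0=y_1,\qquad\bar y_k=\frac1k\sum_{i=k+1}^{2k}y_i .$$
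Then $\|\bar y_k-y\|\le\omega_{k+1}$. Thus $\bar y$ is a process which does not depend on $\sigma$, with $\|\bar y\|\le2+C\|\nabla y\|$ and $e(\bar y)=0$.

Let $\mathcal A$ be a countable set of Lipschitz functions. Let $V(\sigma)$ be the span of all differences of two cluster points of $(\nabla\bar y_k(\pi\sigma))_k$, where $y\in\mathcal A$. A process is *tame* if, for every $\sigma$, its values converge modulo $V(\sigma)$. The tame processes form a linear space which is stable under stopping and contains $\bar y$ for $y\in\mathcal A$.

A *plan* is a norm-bounded sequence $(F^s)_{s\ge0}$ of tame processes with $F^s_k=0$ for $k\le s$. It *$\varepsilon$-reaches $c\in\mathbb R^m$ along $\sigma$* if, for every sufficiently large $s$, there is $k>s$ with $|\dot F^s_k-c|<\varepsilon$ on all of $[\sigma]_k$.

For a countable set $\mathcal D$ of plans, let $Z_{\mathcal D}(\sigma)$ be the span of those $c$ which, for every $\varepsilon>0$, are $\varepsilon$-reached along $\sigma$ by some plan in $\mathcal D$.

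**Lemma 3.1.** *Assume one of the following:*

(i) *$x$ is Lipschitz, and for every $t$ the vector $u(t)$ lies in the convex hull of the cluster points of $(\nabla\bar x_k(t))_k$;*

(ii) *$u$ is conservative and $x$ is given by Lemma 2.3.*

*Then there are countable sets $\mathcal A\ni x$ and $\mathcal D_0$ such that $Z_0=Z_{\mathcal D_0}$ satisfies, for all $\sigma$,*
$$V(\sigma)\subset Z_0(\sigma),\qquad\nabla\bar x_k(\pi\sigma)\to u(\pi\sigma)\ \text{ modulo }Z_0(\sigma).\tag{4}$$

**Proof.** In case (i), take $\mathcal A=\{x\}$. In case (ii), include also the functions $y^s=y^{c,\rho,s}$ given by Lemma 2.3 for rational $c,\rho$ and $\varepsilon=\omega_{s+1}$.

Let $y\in\mathcal A$. Let $g_i(\sigma)$ be the value of $\nabla y_i\circ\pi$ at a fixed point of the cylinder $[\sigma]_{k_{i+1}}$. Apply $R\in\mathcal R$ to $g(\sigma)$, keep the weights $\lambda_i$ of block $s+1$, and set all other weights to zero. Then $\lambda_i$ is determined by $[\sigma]_{k_i}$, and
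$$H^{R,s}_k=\sum_{i:\,k_i\le k}\lambda_i(y_i-\bar y_k)$$
defines a plan. Indeed, it vanishes for $k\le s$, its values are bounded, and its increments are at most $4\omega_k$. It is tame because $\sum\lambda_i\le1$.

If the block is finite along $\sigma$, then $H_k^{R,s}+\bar y_k$ is eventually the fixed function $\sum\lambda_iy_i$. The gradient of this function at $\pi\sigma$ is within $1/(s+1)$ of the output $g'_{s+1}$.

Put all plans $(H^{R,s}-H^{R',s})_s$, for all $y\in\mathcal A$, into $\mathcal D_0$. Then $a-a'\in Z_0(\sigma)$ whenever $a,a'\in\operatorname{Pin}(g(\sigma))$. By Lemma 2.2, the Cesàro means of $\nabla y_i(\pi\sigma)$ converge modulo $Z_0(\sigma)$ to any such $a$. Hence so does $\nabla\bar y_k(\pi\sigma)$. This proves $V\subset Z_0$ and settles case (i).

In case (ii), form $H^{R,s}$ and $g$ from $x$. For all $c,\rho,R$, add the plan
$$F_k^s=\overline{y^s}_k-\bar x_k-H^{R,s}_k\quad(k>s),\qquad F^s_k=0\quad(k\le s).$$
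Its norms are bounded because $\|y^s-x\|\le\omega_{s+1}$ and $\|\nabla y^s\|\le L+1$.

Let $a\in\operatorname{Pin}(g(\sigma))$ and $|u(\pi\sigma)-c|\le\rho$, and let $R$ pin $g(\sigma)$ at $a$ within $\rho$. For large $k$ we have $F_k^s(\sigma)=\overline{y^s}_k-\sum\lambda_ix_i$. By (1) and (3), this plan $4\rho$-reaches $u(\pi\sigma)-a$. Since $\rho$ is arbitrarily small, $u(\pi\sigma)-a\in Z_0(\sigma)$. ∎

**b) Rounds.** A *matrix process* $\Phi$ is a linear map $z\mapsto\Phi z$ from $\mathbb R^m$ to the processes. It carries the operator norm, and its values are $m\times m$ matrices. It is tame if every $\Phi z$ is tame. Let $\mathcal P_d$ be the convex hull of the orthogonal projections of rank $d$.

**Lemma 3.2.** *Let $\mathcal D$ be a countable set of plans, $1\le d\le m$, $s\ge0$ and $0<\varepsilon\le1$. There are a tame matrix process $\Phi$ with $\|\Phi\|\le2$ and a stopping time $T>s$ such that:*

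1) *$\Phi$ vanishes up to time $s$ and is constant from time $T$ on;*

2) *where $T<\infty$, we have $|\dot\Phi_T-A|\le\varepsilon$ for a matrix $A\in\mathcal P_d$ determined by $[\sigma]_T$;*

3) *$T(\sigma)<\infty$ whenever $\dim Z_{\mathcal D}(\sigma)\ge d$.*

**Proof.** Put $\theta=\varepsilon/5$. An *instrument* consists of $d$ plans $(F^{i,s'})_{s'}\in\mathcal D$, linearly independent rational vectors $c_1,\dots,c_d$, and a rational $\eta>0$ with $\eta\sum|c_i^*|\le\theta$. Here $(c_i^*)$ is the dual basis in the span of the $c_i$.

An attempt with this instrument, opened at time $s'$, is the matrix process
$$z\mapsto\sum_i(c_i^*\cdot z)F^{i,s'},$$
where $F^{i,s'}$ is stopped at the first $k>s'$ with $|\dot F_k^{i,s'}-c_i|<\eta$ on $[\sigma]_k$. The attempt is closed when all $d$ processes have stopped. Its value is then within $\theta$ of the orthogonal projection onto the span of the $c_i$.

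List the instruments so that each occurs infinitely often. Let $\Pi^{(j)}$ be the projection of the $j$-th one, and let $R_j\ge1$ bound the norms of its attempts. Choose $a_j>0$ with $\sum a_jR_j\le\theta$.

Thread $j$ uses instrument $j$. It opens its first attempt at time $s+j$, and a new one whenever the previous one is closed. Let $n_j(k)$ count its closed attempts at time $k$. Let $T$ be the first $k$ with $\sum a_jn_j(k)\ge1$. Let $\Phi$ be the sum of all attempts, multiplied by the weights $a_j$ of their threads and stopped at $T$.

For finite $k\le T$,
$$\sum_ja_jn_j(k)\le1+\theta,\qquad\Big|\dot\Phi_k-\sum_ja_jn_j(k)\Pi^{(j)}\Big|\le\theta(1+\theta)+\theta .$$
The increments of $\Phi$ are at most $\theta\omega_k$. This gives $\|\Phi\|\le2$ and 1). It also gives 2), with $A=\sum a_jn_j(T)\Pi^{(j)}/\sum a_jn_j(T)$.

Suppose $T(\sigma)=\infty$. Then $\sum a_jn_j(\infty)\le1$, so each thread eventually remains in a single attempt. Its contribution to the value converges modulo $V(\sigma)$ and is bounded by the summable quantity $a_j(2n_j(\infty)+R_j)$. Hence $\Phi$ is tame.

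Finally, let $\dim Z_{\mathcal D}(\sigma)\ge d$. Choose $d$ independent vectors which are reached with every accuracy. Then choose $\eta$ small, rational $c_i$ within $\eta/2$ of these vectors, and plans which $\eta/2$-reach them. All sufficiently late attempts with this instrument are closed along $\sigma$. It occurs with arbitrarily large $j$, so $T(\sigma)<\infty$. ∎

We now construct sets $\mathcal D_0\subset\dots\subset\mathcal D_{m-1}$ and write $Z_d=Z_{\mathcal D_d}$.

Given $\mathcal D_{d-1}$, where $1\le d\le m$, put $T_0^d=0$. The $i$-th *round of level $d$* is the application of Lemma 3.2 to $\mathcal D_{d-1}$ with $s=T^d_{i-1}$ and $\varepsilon=2^{-i}$. It yields $\Phi^{d,i}$, $A^d_i$ and $T_i^d\ge i$. Where $T^d_{i-1}=\infty$, put $\Phi^{d,i}=0$ and $T_i^d=\infty$. Let $\Sigma_d$ be the set on which all $T^d_i$ are finite. Then
$$\sigma\notin\Sigma_d\ \Longrightarrow\ \dim Z_{d-1}(\sigma)\le d-1.\tag{5}$$

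For $d<m$, we obtain $\mathcal D_d$ by adding to $\mathcal D_{d-1}$ all plans
$$F^s=\sum_i\lambda_i\,\Phi^{d,i}z .$$
Here $z$ is a coordinate vector, and the $\lambda_i$ are the weights in block $s+1$ of a rule of $\mathcal R$ applied to the matrices $(A_i^d)_i$. The weight $\lambda_i$ is known at time $T^d_{i-1}$ and $\sum\lambda_i\le1$, so these are indeed plans.

For $\sigma\in\Sigma_d$, every $B\in\operatorname{Pin}((A_i^d(\sigma))_i)$ now has its range in $Z_d(\sigma)$. Also $B\in\mathcal P_d$, so $B$ is symmetric, has eigenvalues in $[0,1]$ and has trace $d$. If $\dim Z_d(\sigma)\le d$, then $B$ must be the orthogonal projection $\Pi_{Z_d(\sigma)}$ onto $Z_d(\sigma)$. Lemma 2.2 gives
$$\sigma\in\Sigma_d,\ \ \dim Z_d(\sigma)\le d\ \Longrightarrow\ \frac1j\sum_{i=j+1}^{2j}A_i^d(\sigma)\to\Pi_{Z_d(\sigma)} .\tag{6}$$

**c) Induction on the dimension.** From now on we assume (4). Put $W_1=\{0\}$. For $d<m$, put $W_{d+1}=Z_d$ on $\Sigma_d$ and $W_{d+1}=W_d$ elsewhere. Let $\Pi_d(\sigma)$ be the orthogonal projection onto $W_d(\sigma)$. Induction and (5) show that
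$$\dim Z_{d-1}(\sigma)\le d-1\ \Longrightarrow\ V(\sigma)\subset Z_0(\sigma)\subset W_d(\sigma).\tag{7}$$

A *$d$-pair* $(F,\chi)$ consists of a tame process $F$ and indicators $\chi_k(\sigma)\in\{0,1\}$ determined by $[\sigma]_k$. We require that $\chi_k$ has a limit $\chi_\infty$ along every $\sigma$, and that

- $F_k(\sigma)$ is eventually constant if $\chi_\infty(\sigma)=0$;
- $\dim Z_{d-1}(\sigma)\le d-1$ if $\chi_\infty(\sigma)=1$.

**Proposition 3.3.** *Let $1\le d\le m$, let $(F,\chi)$ be a $d$-pair, and let $v:\Sigma\to\mathbb R^m$ be of class $\mathcal B^1$. Then*
$$w=\lim_k\big[\dot F_k+\chi_\infty\Pi_d(v-\dot F_k)\big]$$
*is a terminal value of class $d$ for $F$.*

**Proof.** The limit exists by (7), and $|w|\le\|F\|+\sup|v|$. For $d=1$ we have $\Pi_1=0$, and Lemma 2.1 applies.

Assume the assertion for some $d<m$, and let $(F,\chi)$ be a $(d+1)$-pair. Write $T_i,\Phi^i$ for the rounds of level $d$. Write $v=\lim v_k$, where the $v_k$ are uniformly bounded and determined by $[\sigma]_k$.

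For $N\ge1$, let $(F^N,\chi^N)$ coincide with $(F,\chi)$ before time $T_N$. Where $T_N<\infty$, continue as follows.

If $\chi_{T_N}=0$, put $F^N_k=F_{T_N}$ and $\chi_k^N=0$ for $k\ge T_N$.

If $\chi_{T_N}=1$, let $j\ge N$ be the first index such that $T_j<\infty$ and $\dot F_{T_N}$ oscillates by at most $1/N$ on $[\sigma]_{T_j}$. Let $b$ be one of its values on this cylinder. For $k\ge T_N$ put
$$F_k^N=F_{T_N}+\frac1j\sum_{i=j+1}^{2j}\Phi_k^i\,(v_N-b),$$
and let $\chi^N_k=1$ exactly while $k<T_{2j}$. If no such $j$ exists, keep $F^N_k=F_{T_N}$ and $\chi_k^N=1$.

On $\Sigma_d$ the index $j$ exists, so $\chi_\infty^N=0$ there. By (5), $(F^N,\chi^N)$ is a $d$-pair. The norms $\|F^N\|$ are bounded, and $F^N_k=F_k$ for $k\le N$. Let $w^N$ be the terminal value of class $d$ which the induction hypothesis gives for this pair and $v$. By Lemma 2.1, it suffices to prove $w^N(\sigma)\to w(\sigma)$ for every $\sigma$.

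**Case 1: $\sigma\notin\Sigma_d$.** For large $N$ we have $T_N=\infty$, so the two pairs coincide along $\sigma$. Since $\Pi_{d+1}=\Pi_d$ at $\sigma$, we get $w^N=w$.

**Case 2: $\sigma\in\Sigma_d$ and $\chi_\infty=0$.** For large $N$ we have $w^N=\dot F_{T_N}=w$.

**Case 3: $\sigma\in\Sigma_d$ and $\chi_\infty=1$.** Here $\dim Z_d\le d$ and $W_{d+1}=Z_d$. By (6),
$$w^N=\dot F_{T_N}+\Pi_{d+1}(v-\dot F_{T_N})+o(1)\to w .\qquad∎$$

At level $m$ all matrices $A_i^m$ equal the identity $I$. This allows us to correct a value repeatedly, and hence to prescribe values of second class.

**Proposition 3.4.** *Put $\Pi=I$ on $\Sigma_m$ and $\Pi=\Pi_m$ elsewhere. If $v:\Sigma\to\mathbb R^m$ is of class $\mathcal B^l$, $l\ge2$, then*
$$w=\Pi v+(I-\Pi)(u\circ\pi)$$
*is a terminal value of class $l+m-1$ for $\bar x$. In particular, $u\in\mathcal B^l$ implies $u\in\mathcal G^{l+m-1}$.*

**Proof.** The case $l>2$ follows inductively from Lemma 2.1 with $F^N=\bar x$. So let $l=2$. Write $v=\lim_Nv^N$ and $v^N=\lim_kv_k^N$, where the $v^N_k$ are uniformly bounded and determined by $[\sigma]_k$. Let $T_i,\Phi^i$ be the rounds of level $m$.

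Let $F^N=\bar x$ up to time $T_N$, and freeze it there. Let $j\ge N$ be the first index such that $T_j<\infty$ and $\nabla\bar x_{T_N}\circ\pi$ oscillates by at most $1/N$ on $[\sigma]_{T_j}$. Let $b_j$ be one of its values there. For $i>j$ with $T_{i-1}<\infty$, put
$$b_i=\begin{cases}v^N_{T_{i-1}}&\text{if }|v^N_{T_{i-1}}-b_{i-1}|>1/N,\\ b_{i-1}&\text{otherwise.}\end{cases}$$
From time $T_j$ on, let
$$F^N_k=\bar x_{T_N}+\sum_{i>j}\Phi_k^i\,(b_i-b_{i-1}).$$
Put $\chi^N_k=1$ for $k<T_j$, and for all $k$ if $j$ does not exist. For $i>j$ and $T_{i-1}\le k<T_i$, put $\chi_k^N=1$ exactly if $b_i\ne b_{i-1}$.

At each finite time $T_i$, $i\ge j$, the value of $F^N$ is within $1/N+C2^{-N}$ of $b_i$, where $C$ is independent of $N$. Hence the norms $\|F^N\|$ are bounded.

On $\Sigma_m$ the sequence $b_i$ is eventually constant, because $v^N_k$ converges. Off $\Sigma_m$, some round never ends, so $\chi^N_k$ is eventually constant there too. By (5), $(F^N,\chi^N)$ is an $m$-pair. Proposition 3.3, applied with $v^N$, gives a terminal value $w^N$ of class $m$.

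On $\Sigma_m$ we have $|w^N-v^N|\le2/N+C2^{-N}$. At a point outside $\Sigma_m$ we have $T_N=\infty$ for large $N$, and then (4), (5) and (7) give
$$w^N=\Pi_mv^N+(I-\Pi_m)(u\circ\pi).$$
Thus $w^N\to w$ everywhere, and Lemma 2.1 applies.

For the last assertion take $v=u\circ\pi$. Then $\mathbf Ew+e(\bar x)=u$. ∎

**d) Proof of Theorem 1.2.** Part 2) follows from Lemma 3.1 (ii) and Proposition 3.4.

For part 1), construct $\bar x$ with the same $\delta_i$ and $k_i$ for all $n$ components. Let $C(t)$ be the set of cluster points of the matrices $\nabla\bar x_k(t)$, and put
$$u(t)=\operatorname{St}(\operatorname{conv}C(t))=\lim_{N\to\infty}\lim_{M\to\infty}\operatorname{St}\big(\operatorname{conv}\{\nabla\bar x_k(t):N\le k\le M\}\big).$$
Then $u\in\mathcal B^2$. By (1), $u=\nabla x$ at the Lebesgue points of $\nabla x$. Each row of $u$ satisfies Lemma 3.1 (i), so Proposition 3.4 gives $u\in\mathcal G^{m+1}$.

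If $\nabla x\in U$ a.e., then (1) and the continuity of $r$ give $\limsup_k\nabla\bar x_k(t)\cdot v\le r(t,v)$ for all $t$ and $v$. Hence $u(t)\in U(t)$. ∎

## 4 Necessity of m + 1 limit passages

**a) A discrete model.** Let $B=\mathbb Q^m\cap(-\frac12,\frac12)^m$. In this section, $Q$ denotes a *node*, that is, a finite sequence
$$Q=((q_1,i_1),\dots,(q_l,i_l)),\qquad l\ge0,\quad q_j\in B,\quad i_j\in\mathbb N,\quad q_j\ne q_{j-1},\quad q_0=0 .$$
Put $p(Q)=q_l$. For $l\ge1$, let $Q^-$ be the parent of $Q$, and call $p(Q)-p(Q^-)$ the *step* to $Q$.

Let $K$ consist of all nodes and all infinite branches. Give it the topology generated by the sets $[Q]$ of extensions of $Q$ and by their complements. Then $K$ is compact and metrizable. Every neighbourhood of a node $Q$ contains all but finitely many children of $Q$. In particular, it contains a child with any prescribed value $p\in B\setminus\{p(Q)\}$.

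Let $X^0$ be the space of continuous maps $a:K\to\mathbb R^m$ with
$$a(Q)-a(Q^-)\in\mathbb R\,\big(p(Q)-p(Q^-)\big)\quad\text{for all nodes }Q\ne\emptyset.\tag{8}$$
Let $X^{k+1}$ consist of the bounded pointwise limits of sequences in $X^k$. All these maps satisfy (8).

For a linear functional $\ell$, let $\tau(k,\ell)$ be the topology generated by the original one and by the functions $\ell a$, $a\in X^k$. For a tuple $h=(h_1,\dots,h_r)$ we write $\ell h=(\ell h_j)_j$ and use the maximum norm.

**Lemma 4.1.** *Let $k\ge1$, let $h$ be a tuple in $X^k$, and let $\emptyset\ne S\subset K$ and $\varepsilon>0$. There is $W\in\tau(k-1,\ell)$ which meets $S$ and such that $\ell h$ oscillates by at most $\varepsilon$ on $S\cap W$.*

**Proof.** Choose sequences in $X^{k-1}$ converging to the $h_j$. For their members choose approximating sequences in $X^{k-2}$, and continue down to $X^0$. Let $\mathcal H$ be the countable indexed family of all these approximants.

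Map $\beta\in K$ to $(\beta,(\ell a(\beta))_{a\in\mathcal H})\in K\times\mathbb R^{\mathcal H}$. A point $(\beta,z)$ belongs to the image exactly if the following two conditions hold:

- $z_a=\ell a(\beta)$ for each $a$ of level $0$;
- for each $a$ of higher level, $z_a$ is a cluster point of the coordinates of $z$ indexed by the sequence chosen for $a$.

This follows by induction on the level. The image is therefore a $G_\delta$ set, hence Polish, and $\ell h$ is of first class on it. Apply Baire's theorem on the closure of the image of $S$ in this space. ∎

**Lemma 4.2.** *Let $V\subset\mathbb R^m$ be a rational subspace of dimension $k\ge1$, and let $\ell$ be a rational functional. Let $Q$ be a node in a set $W\in\tau(k-1,\ell)$, and let $q\in B\cap(p(Q)+V)$. Then finitely many steps in $V$ lead from $Q$ to a node $Q'\in W$ with $p(Q')=q$.*

**Proof.** For $k=1$, the set $W$ is open in the original topology, and at most one step is needed.

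Assume the assertion for $k$. Let $\dim V=k+1$ and $W\in\tau(k,\ell)$. There are an open set $O\ni Q$ of the original topology, a tuple $h$ in $X^k$ and $\varepsilon>0$ with
$$W\supset O\cap\{|\ell h-\ell h(Q)|<2\varepsilon\}.$$
Put $e=q-p(Q)$. By (8), steps in $\ker\ell$ do not change $\ell h$. So if $\ell e=0$, at most one step is needed again. Otherwise rescale $\ell$ and $\varepsilon$ so that $\ell e=1$.

Choose a nonzero rational $e'\in V\cap\ker\ell$ so short that $p(Q)+e'$ and $q+e'$ lie in $B$. Choose a rational functional $\ell'$ with $\ell'e=0$ and $\ell'e'=1$.

Let $S$ be the set of nodes $Q'\in O$, reached from $Q$ by steps in $V$, such that
$$p(Q')=p(Q)+se+\theta e'\quad\text{with } s\in[0,1],\ \theta\in\{0,1\},$$
$$\Delta(Q'):=\varepsilon(1+s)-|\ell h(Q')-\ell h(Q)|>0 .$$
Then $Q\in S\subset W$. It suffices to find a node in $S$ with $s=1$, since a final step $-e'$ removes $\theta=1$ if necessary.

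By Lemma 4.1 there are $W'\in\tau(k-1,\ell')$ and $Q_1\in S\cap W'$ such that $\ell'h$ oscillates by at most $\varepsilon$ on $S\cap W'$. Suppose the parameter $s_1$ of $Q_1$ is less than $1$. Choose $\delta=(1-s_1)/M$, with $M\in\mathbb N$ so large that
$$2\delta\sup|\ell'h|<\Delta(Q_1).$$
The rational subspaces $V_\pm=\{v\in V:\ell v=\pm\delta\,\ell'v\}$ have dimension $k$, and $\delta e\pm e'\in V_\pm$.

Let $Q'\in S\cap W'$ have $s\le1-\delta$ and $\Delta(Q')\ge\Delta(Q_1)$. Take the sign $+$ if $\theta=0$, and $-$ if $\theta=1$. By the induction hypothesis, steps in $V_\pm$ lead from $Q'$ to a node $Q''\in W'\cap O$ with $p(Q'')=p(Q')+\delta e\pm e'$. By (8),
$$|\ell h(Q'')-\ell h(Q')|=\delta\,|\ell'h(Q'')-\ell'h(Q')| .\tag{9}$$
The right side is less than $\Delta(Q_1)$, so $Q''\in S$. Now both nodes lie in $S\cap W'$, so the right side is in fact at most $\delta\varepsilon$. Since $s$ has increased by $\delta$, we get $\Delta(Q'')\ge\Delta(Q')$.

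Starting from $Q_1$ and repeating this $M$ times, we reach $s=1$. ∎

**Proposition 4.3.** *Let $f:K\to\mathbb R$ be either of first Baire class, or the sum of a continuous function and the last component of some $a\in X^m$. Then*
$$\sup_Q|f(Q)-p_m(Q)|\ge\tfrac12 .$$

**Proof.** Let $\ell$ be the last coordinate functional and $\varepsilon>0$. There is a set $W\in\tau(m-1,\ell)$, containing a node, on whose nodes $f$ oscillates by at most $\varepsilon$. In the first case this follows from Baire's theorem, since the nodes are dense. In the second it follows from Lemma 4.1, after intersecting with a small neighbourhood of a node.

By Lemma 4.2 with $V=\mathbb R^m$, the function $p$ takes every value of $B$ on the nodes of $W$. Let $\varepsilon\to0$. ∎

**b) Realization in the cube.** Let $\Omega=[0,1]^m$ and write $t=(t',t_m)$. Enumerate the nodes as $Q_0=\emptyset,Q_1,\dots$, with parents before children. Let $(t_j')_{j\ge1}$ be a dense sequence of distinct points of $(0,1)^{m-1}$, and put $\Gamma_j=\{t_j'\}\times[0,1]$.

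**Lemma 4.4.** *There are probability measures $\mu_\beta$ on $\Omega$, weak\* continuous in $\beta\in K$, and a Lipschitz function $\psi$ with $\|\partial_i\psi\|\le1$ for all $i$, such that:*

1) *for each node $Q$, the measure $\mu_Q$ has a smooth density;*

2) *for $j\ge1$, every unit vector $v$ orthogonal to the step to $Q_j$, and every Lipschitz function $y$,*
$$\Big|\int\partial_vy\ d(\mu_{Q_j}-\mu_{Q_j^-})\Big|\le2^{-j}\|\nabla y\|;$$

3) *$\big|\int\partial_m\psi\,d\mu_Q-p_m(Q)\big|\le\frac14$ for each node $Q$;*

4) *on each $\Gamma_j$, the function $\psi$ is piecewise affine with slopes $\pm1$.*

**Proof.** Put $\eta=1/12$. We construct measures $\mu_{Q_j}$, with smooth densities compactly supported in the interior of $\Omega$, and Lipschitz functions $\psi_j$ such that:

(a) $\|\partial_m\psi_j\|\le1$, and $\|\partial_i\psi_j\|<1$ for $i<m$;

(b) $\psi_j=\psi_{j-1}$ on $\Gamma_1,\dots,\Gamma_{j-1}$, and $\psi_j$ is piecewise affine with slopes $\pm1$ on $\Gamma_j$;

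(c) for each $Q\in\{Q_0,\dots,Q_j\}$ there is an open set $O_Q$ with $\mu_Q(O_Q)>1-\eta$ and $\operatorname{ess\,sup}_{O_Q}|\nabla\psi_j-p(Q)|<\eta$.

The sets $O_Q$ may change with $j$. Start with $\psi_0=0$ and any admissible $\mu_{Q_0}$.

**Step 1. Adding the node $Q=Q_j$.** Let $\xi$ be the step to $Q$, and let $\rho$ be the density of $\mu_{Q^-}$. Remove $\partial\Omega$ and $\Gamma_1,\dots,\Gamma_{j-1}$ from $O_{Q^-}$. Choose $\chi\in C_c^\infty(O_{Q^-};[0,1])$ equal to $1$ on an open set $O'$ with $\mu_{Q^-}(O')>1-\eta$.

For small $\gamma>0$, choose a smooth $1$-periodic function $\Theta$ with the following properties:

- $-\gamma\le\Theta'\le1$;
- $\Theta'=1$ on an open interval $I_1$;
- $|\Theta'|\le\gamma$ outside $I_2+\mathbb Z$, where $I_2\supset I_1$ is a closed interval of length $\gamma$.

Let $g\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $I_1+\mathbb Z$. For large $L$ put
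$$\tilde\psi=\psi_{j-1}+L^{-1}\chi(t)\,\Theta(L\xi\cdot t),\qquad d\mu_Q=c_L\,\rho(t)\,g(L\xi\cdot t)\,dt,$$
where $c_L$ normalizes the mass. As $L\to\infty$, we have $c_L\to1$ and $g(L\xi\cdot t)\to1$ weak\* in $L^\infty$. Moreover,
$$\nabla\tilde\psi=\nabla\psi_{j-1}+\chi\,\Theta'(L\xi\cdot t)\,\xi+O(1/L).$$

On $\operatorname{supp}\chi$, each component of $\nabla\tilde\psi$ has modulus at most $\frac12+\eta+\gamma+O(1/L)$. So (a) persists.

For the earlier nodes, remove the closed set $\{L\xi\cdot t\in I_2+\mathbb Z\}$ from the sets in (c). Its measure tends to $\gamma$ for each of the finitely many measures concerned. Outside it, the gradient changes by $O(\gamma)+O(1/L)$. So (c) persists if we take first $\gamma$ small and then $L$ large.

For the new node take $O_Q=O'\cap\{L\xi\cdot t\in I_1+\mathbb Z\}$. There $\nabla\tilde\psi=\nabla\psi_{j-1}+\xi$, and $\mu_Q(O_Q)=\mu_Q(O')\to\mu_{Q^-}(O')$. Thus (c) holds for $Q$ too.

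If $v\perp\xi$, then
$$\int\partial_vy\ d(\mu_Q-\mu_{Q^-})=-\int y\,\partial_v\rho\,\big(c_L\,g(L\xi\cdot t)-1\big)\,dt .$$
The $1$-Lipschitz functions with $y(0)=0$ form a compact set, so this tends to $0$ uniformly in such $y$ and in unit vectors $v$. Hence 2) holds for large $L$. In the same way we can ensure
$$\Big|\int y\ d(\mu_Q-\mu_{Q^-})\Big|\le2^{-j}\|\nabla y\|\quad\text{for all Lipschitz }y.\tag{10}$$

**Step 2. Adding the segment $\Gamma_j$.** For small $\gamma',R>0$ put
$$\vartheta(t')=\min\{1,\ \gamma'\log_+(R/|t'-t_j'|)\}.$$
Choose a piecewise affine function $z$ with slopes $\pm1$ and $|z-\tilde\psi(t_j',\cdot)|\le\gamma'/\|\nabla\vartheta\|$. Set
$$\psi_j=(1-\vartheta(t'))\,\tilde\psi+\vartheta(t')\,z(t_m).$$
Then $\|\partial_m\psi_j\|\le1$. Since $|\nabla\vartheta(t')|\,|t'-t_j'|\le\gamma'$, we also have
$$\|\partial_i\psi_j\|\le\|\partial_i\tilde\psi\|+\gamma'(1+\sqrt m)\qquad(i<m).$$
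This gives (a) for small $\gamma'$. For small $R$, the closed tube $\{|t'-t_j'|\le R\}$ misses the earlier segments, and removing it from the sets in (c) preserves (c). Thus (a), (b) and (c) hold.

**Step 3. Passage to the limit.** By (a) and (b), a subsequence of $(\psi_j)$ converges uniformly to a function $\psi$ with $\|\partial_i\psi\|\le1$ which satisfies 4). The gradients converge weak\*, so (a) and (c) give 3), because $\eta+2\eta=\frac14$.

By (10), the series
$$\mu_\beta=\mu_{Q_0}+\sum_{j\ge1}\mathbf 1_{[Q_j]}(\beta)\,(\mu_{Q_j}-\mu_{Q_j^-})$$
converges uniformly in $\beta$ in the Kantorovich metric. Its partial sums are probability measures depending continuously on $\beta$. This defines the required family. ∎

**c) Proof of Theorem 1.3.** List all affine pieces $[a_l,b_l]$ of $\psi$ on the segments $\Gamma_j$. Orient them so that $\psi(b_l)-\psi(a_l)=|b_l-a_l|$, and put
$$\alpha=\sum_{l\ge1}2^{-l}(\delta_{b_l}-\delta_{a_l}).$$
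Here $U(t)=[-1,1]^m$. Every feasible $x$ satisfies $x(b_l)-x(a_l)\le|b_l-a_l|$, and the feasible function $\psi-\psi(t_0)$ gives equality for all $l$. So every minimizer $x$ gives equality too. Then $x-\psi$ is constant on each $\Gamma_j$. By density, $\partial_mx=\partial_m\psi$ a.e.

For $u\in\mathcal G^k$ put $a_u(\beta)=\int u\,d\mu_\beta$. Let $P_j$ be the orthogonal projection onto the hyperplane perpendicular to the step to $Q_j$, and put
$$b_u=\sum_{j\ge1}\mathbf 1_{[Q_j]}\,P_j\big(a_u(Q_j)-a_u(Q_j^-)\big).$$
The field $u$ is a.e. the gradient of a Lipschitz function. By Lemma 4.4, 1) and 2), the $j$-th term is therefore at most $2^{-j}\sup|u|$. Hence $b_u$ is continuous, and $a_u-b_u$ satisfies (8). For $k=0$ this shows $a_u-b_u\in X^0$. Induction and dominated convergence give $a_u-b_u\in X^k$ in general.

Suppose $u\in\mathcal G^m$ and $u_m=\partial_m\psi$ a.e. By Lemma 4.4, 3), the last component $f$ of $a_u$ satisfies $|f(Q)-p_m(Q)|\le\frac14$ at all nodes. This contradicts Proposition 4.3.

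Suppose next that $\partial_m\psi$ agrees a.e. with a function $v$ of first class. After truncation $v$ is bounded. Then $f(\beta)=\int v\,d\mu_\beta$ is of first class on $K$ and satisfies the same estimate, which again contradicts Proposition 4.3.

For general $\Omega$, place a rescaled copy of $\psi$ on a cube inside $\Omega$ and extend it to a Lipschitz function. Fields of class $\mathcal G^m$ on $\Omega$ restrict to fields of class $\mathcal G^m$ on this cube, so the last assertion follows. ∎

## 5 Proofs of the corollaries

**a) Proof of Corollary 1.4.** Let $u\in\mathcal G^k$, and let $x$ be its Lipschitz potential with $x(t_0)=0$. Then $\int u\cdot d\nu=\int x\cdot d\alpha$ for every flow $\nu$. For $k=0$ this is the definition of a flow. It passes to higher classes, because bounded pointwise convergence of the fields implies uniform convergence of their normalized potentials.

Hence $J(x^*)=-\int u^*\cdot d\nu$. By strong duality, $\nu$ is optimal exactly if $G(\nu)\ge J(x^*)$, and this is the stated inequality. ∎

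**b) Proof of Corollary 1.5.** The classes in question are preserved by second adjoints of bounded operators. Since $C^1(\Omega)\cong\mathbb R\oplus\mathcal G^0$, we may take $X=\mathcal G^0\subset C(\Omega;\mathbb R^m)$.

Conservative fields act on $X^*$ by integration. A sequence of such fields converges weak\* exactly if it is bounded and converges pointwise. Thus $X_k^{**}=\mathcal G^k$.

Let $x^{**}\in X^{**}_{\mathcal B_2}$. Evaluating it at the functionals $g\mapsto g_j(t)$ gives a field $u\in\mathcal B^2$. The barycentric formula and the Jordan decomposition yield $x^{**}(\nu|_X)=\int u\cdot d\nu$ for all Radon measures $\nu$. So $u$ is conservative, and $u\in\mathcal G^{m+1}$ by Theorem 1.2, 2).

Now apply Theorem 1.2, 1) to the function from the last assertion of Theorem 1.3. This gives $u\in(\mathcal G^{m+1}\cap\mathcal B^2)\setminus\mathcal G^m$. By dominated convergence, $u$ satisfies the barycentric formula. The function $\nu\mapsto\int u\cdot d\nu$ is of second class on the unit ball of Radon measures, and restriction to $X$ maps this ball continuously onto the dual ball of $X$. By Saint Raymond's theorem, $u\in X^{**}_{\mathcal B_2}$. ∎

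**Remark.** The least $k$ with $X^{**}_{\mathcal B_2}\subset X_k^{**}$ is an isomorphic invariant, so it distinguishes the spaces $C^1(\Omega)$ for different $m$. That one variable can be distinguished from two is a theorem of Henkin [6].

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, *Differentiability of Lipschitz functions, structure of null sets, and other problems*, Proc. ICM 2010, Vol. III, 1379–1394.

[2] G. Alberti and A. Marchese, *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal. **26** (2016), 1–66.

[3] S.A. Argyros, G. Godefroy and H.P. Rosenthal, *Descriptive set theory and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. 2, North-Holland, 2003, 1007–1069.

[4] D. Blackwell and T.S. Ferguson, *The big match*, Ann. Math. Statist. **39** (1968), 159–163.

[5] C. Brena and N. Gigli, *About the general chain rule for functions of bounded variation*, arXiv:2307.06008.

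[6] G.M. Henkin, *Proof of non-isomorphism of spaces of smooth functions on a segment and on a square*, Dokl. Akad. Nauk SSSR **172** (1967), 48–51.

[7] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995, Sections 24 and 30.

[8] R. Klötzler, *Optimal transportation flows*, Z. Anal. Anwendungen **14** (1995), 391–401.

[9] P. Ludvík and J. Spurný, *Descriptive properties of elements of biduals of Banach spaces*, arXiv:1105.3413.

[10] O. Maleva and D. Preiss, *Cone unrectifiable sets and non-differentiability of Lipschitz functions*, arXiv:1709.04233.

[11] E. Odell and H.P. Rosenthal, *A double-dual characterization of separable Banach spaces containing $\ell^1$*, Israel J. Math. **20** (1975), 375–384.

[12] A. Pelczar-Barwacz, Z. Silber and T. Wawrzycki, *Banach spaces with arbitrary finite Baire order*, arXiv:2509.08906.

[13] J. Saint Raymond, *Fonctions boréliennes sur un quotient*, Bull. Sci. Math. **100** (1976), 141–147.

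[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[15] J. Spurný, *Baire classes of Banach spaces and strongly affine functions*, Trans. Amer. Math. Soc. **362** (2010), 1659–1680.

[16] M. Talagrand, *A new type of affine Borel function*, Math. Scand. **54** (1984), 183–188.

[17] M. Wagner, *Transportation flow problems with Radon measure variables*, Discuss. Math. Differ. Incl. Control Optim. **20** (2000).
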